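\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\mathrm d}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\av}{av}

\begin{document}
\title[Step-size schedules for Poisson randomized midpoint LMC]{How much can step-size schedules accelerate Poisson randomized midpoint Langevin Monte Carlo?}
\author{Claude}
\date{Autonomous unpublished manuscript}

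\begin{abstract}
Poisson randomized midpoint Langevin Monte Carlo (PRLMC) samples from $\pi\propto e^{-U}$ on $\R^d$ by discretizing the Langevin diffusion with midpoints drawn from a grid of $K$ points. The case $K=1$ is the unadjusted Langevin algorithm. Shen and Su analysed the version with independent midpoint noise under small decreasing steps. We ask what this version can gain from arbitrary positive steps fixed in advance. Let $mI\preceq\nabla^2U\preceq LI$ and $\kappa=L/m$, start within $\sqrt{2d/m}$ of the mode, and require 2-Wasserstein error $\delta\sqrt{d/m}$, with $\delta$ below a universal constant.

We first show that on Gaussian targets the optimal number of steps is $\Theta(\delta^{-1}\max\{1,\kappa\delta\}^{\alpha_K})$, where $\alpha_K$ is the zero of a Mellin transform. One has $\alpha_1=1/2$ and, numerically, $\alpha_2\approx0.637$ and $\lim_K\alpha_K\approx0.720$. We then show that this acceleration is lost on general targets: for large $d$ and $\kappa$, and $\delta\geq e^{-c\sqrt d}$, a single smooth target forces $\Omega(\kappa/\delta)$ steps for every $K$ and every schedule. Finally, non-increasing steps attain this bound if $K=1$ or $\delta\leq1/(\kappa\log2\kappa)$.
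\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the limits of a family of discretizations of the Langevin diffusion
\begin{equation}\label{ld}
\dif X_t=-\nabla U(X_t)\dif t+\sqrt2\,\dif B_t ,
\end{equation}
whose invariant law is $\pi\propto e^{-U}$. The potential is $m$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/m$. We count the steps needed to reach $W_2$ error $\delta\sqrt{d/m}$.

The Euler scheme for \eqref{ld} is the unadjusted Langevin algorithm (ULA). Wasserstein bounds for constant and decreasing steps are given in \cite{DK,DM}. Pedrotti and Whalley \cite{PW} recently showed that $O(\kappa\delta^{-1}\log\delta^{-1})$ constant steps suffice, with no assumption on third derivatives.

Building on the randomized midpoint method of Shen and Lee \cite{SL}, Kandasamy and Nagaraj \cite{KN} introduced PRLMC; see also \cite{SN}. Fix $K\geq1$ and put $\tau_i=i/K$. A step of size $\gamma$ sends $x$ to
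\begin{equation}\label{step}
\begin{split}
x'&=x-\gamma\nabla U(x)-\gamma\sum_{i=0}^{K-1}H_i\big(\nabla U(\hat x_i)-\nabla U(x)\big)+\sqrt{2\gamma}\,\xi,\\
\hat x_i&=x-\tau_i\gamma\nabla U(x)+\sqrt{2\tau_i\gamma}\,\xi_i .
\end{split}
\end{equation}
The $H_i$ are i.i.d.\ Bernoulli$(1/K)$ and independent of the standard Gaussian vectors $\xi,\xi_i$. All of them are drawn afresh at each step. For $K=1$ this is ULA. In the transition kernel of Shen and Su \cite{SS}, the vectors $\xi,\xi_0,\dots,\xi_{K-1}$ are independent. We call this \emph{independent noise} and use it unless stated otherwise. In \cite{KN,SN} the noise is \emph{shared}: $\sqrt\gamma\,\xi=B_\gamma$ and $\sqrt{\tau_i\gamma}\,\xi_i=B_{\tau_i\gamma}$ for one Brownian motion $B$.

For a small constant step $\eta$, Shen and Su bound the stationary $W_2$ bias by $O(\sqrt\eta)$, and by $O(\eta)$ when $\nabla^3U$ is bounded. They also propose decreasing steps, describe the resulting rate as nearly optimal, and prove a $W_2$ bound when $\gamma_1\leq1/(m+L)$. How much better can the best schedule do?

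One may hope for a gain from steps far longer than $1/L$. For gradient descent they reduce the factor $\kappa$ to $\sqrt\kappa$ on quadratics \cite{Yo}, and to $\kappa^{0.787}$ on all smooth strongly convex functions \cite{AP1}. Chebyshev stabilization is also used in sampling \cite{PVZ}. The closest lower bounds known to us assume a constant step. They give order $1/\delta$ for ULA \cite{LZT,PW}, and order $d^{1/6}\delta^{-1/3}$ for shared-noise PRLMC when $\delta\sqrt d$ is small \cite{CCLZ}. Non-acceleration of kinetic splittings with fixed parameters is proved in \cite{BR}.

Our contributions, for steps fixed in advance and $\delta$ below a constant, are as follows.

(1) On Gaussian targets we find the optimal number of steps up to universal constants. Long steps do accelerate PRLMC there, and the exponent of $\kappa$ depends on the grid size $K$.

(2) For large $d$ and $\kappa$ we construct one target on which every schedule needs order $\kappa/\delta$ steps, for every $K$ and all $\delta\geq e^{-c\sqrt d}$. Thus the acceleration of \cite{AP1} has no counterpart for ULA or PRLMC. With shared noise, the same target forces order $\kappa$ steps.

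(3) We show that the order $\kappa/\delta$ is attained if $K=1$ or $\delta\leq1/(\kappa\log2\kappa)$, with no bound on $\nabla^3U$.

The proof of (1) adapts the logarithmic potential argument behind Chebyshev steps (see \cite{AP2}) to a random multiplier. The target in (2) is a convex relative of Neal's funnel \cite{Ne}, in which a slow variable records the error made on a fast one. A slow coordinate serves a similar purpose for constant-step Heun in \cite{CCLZ}. Our main tool is a one-sided drift inequality that covers steps of every length. For (3) we use the corrector of \cite{PW}.

\textbf{Notations.} Constants $c,C>0$ and those in $O(\cdot)$ are universal and may change between lines. In particular, they do not depend on $K$. We write $\av a_i=K^{-1}\sum_{i=0}^{K-1}a_i$ and $\|Z\|_2=(\E|Z|^2)^{1/2}$, and $\mathcal L(Z)$ is the law of $Z$. Derivatives are measured in operator norm. Our $\kappa$ differs from the constant so named in \cite{SS}.

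Section \ref{s2} states the results. Sections \ref{s3}, \ref{s4} and \ref{s5} prove (1), (2) and (3). The Appendix proves the lemmas of Section \ref{s4}.

\section{Assumptions and Main Results}\label{s2}
\begin{assumption}\label{ass}
$U\in\mathcal C^2(\R^d)$, $\ mI\preceq\nabla^2U\preceq LI$ and $\nabla U(0)=0$.
\end{assumption}
Let $\mathcal F$ be the class of such potentials and $\mathcal Q\subset\mathcal F$ the quadratic ones. A \emph{schedule} is any $(\gamma_1,\dots,\gamma_n)\in(0,\infty)^n$. We write $Y_k^x$ for the result of applying its first $k$ steps to $x$. For $\mathcal C\subset\mathcal F$, let $N_K(\mathcal C,\delta)$ be the least $n$ for which some schedule satisfies
\[
W_2(\mathcal L(Y_n^x),\pi)\leq\delta\sqrt{d/m}\qquad\text{for all }U\in\mathcal C\text{ and }|x|^2\leq2d/m .
\]
A step costs $2-1/K$ gradient evaluations on average.

The variable $T=\sum_iH_i\tau_i$ has mean $\mu=\frac{K-1}{2K}$ and variance $\sigma^2=\frac{(K-1)^2(2K-1)}{6K^3}$. Put
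\[
r(s)=\E(1-s+s^2T)^2=(1-s+\mu s^2)^2+\sigma^2s^4 .
\]

\begin{theorem}\label{gauss}
There is a unique $\alpha_K\in(0,1)$ such that
\begin{equation}\label{mellin}
\int_0^\infty s^{-1-\alpha_K}\log r(s)\,\dif s=0 .
\end{equation}
For all $K,d,\kappa\geq1$ and $0<\delta\leq c$,
\[
c\,\delta^{-1}\max\{1,\kappa\delta\}^{\alpha_K}\leq N_K(\mathcal Q,\delta)\leq C\,\delta^{-1}\max\{1,\kappa\delta\}^{\alpha_K}.
\]
The upper bound is attained by a non-increasing schedule. The same statements hold with shared noise if $c$ may depend on $K$.
\end{theorem}

\begin{remark}
Let $z_\pm$ be the roots of $z^2+z+\mu+\mathrm i\sigma$, so that $r(s)=|1+z_+s|^2|1+z_-s|^2$. With principal powers,
\[
\int_0^\infty s^{-1-\alpha}\log|1+zs|\,\dif s=\frac{\pi\operatorname{Re}z^\alpha}{\alpha\sin\pi\alpha}.
\]
Hence \eqref{mellin} reads $\operatorname{Re}(z_+^\alpha+z_-^\alpha)=0$, and $\alpha_1=1/2$. For $K=2$ the equation is $\cos\frac{7\pi\alpha}8+(\sqrt2-1)^\alpha\cos\frac{5\pi\alpha}8=0$. Numerically, $\alpha_2\approx0.637$, $\alpha_3\approx0.672$ and $\lim_K\alpha_K\approx0.720$.

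Our schedule starts near $1/m$. It decays like $1/k$, then like $k^{-1/\alpha_K}$, then linearly. Its intermediate iterates can be very large, so the upper bound is a statement about exact arithmetic.
\end{remark}

The next result rules out such a gain on the full class.

\begin{theorem}\label{main}
Let $d\geq C$ and $\kappa\geq C$. There are a smooth $U\in\mathcal F$ with $\|\nabla^3U\|\leq CL^{3/2}d^{-1/2}$ and a point $x$ with $|x|^2\leq d/m$ such that, for every $K\geq1$, every $n\leq\kappa e^{c\sqrt d}$ and every schedule,
\[
W_2(\mathcal L(Y_n^x),\pi)\geq c\sqrt{d/m}\,\min\{1,\kappa/n\}.
\]
With shared noise, the same inequality holds for $n\leq c\kappa$. Both statements extend to random schedules independent of the variables $H_i,\xi_i,\xi$ of all steps.
\end{theorem}

Here the schedule may be chosen with full knowledge of $U$ and $x$. We complement the theorem with an upper bound. Let $Q_\eta$ be the kernel of a step of size $\eta$.

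\begin{proposition}\label{upper}
Under Assumption \ref{ass}, for all $K\geq1$, $\eta\leq cm/L^2$ and $\nu$ with finite second moment,
\[
W_2(\nu Q_\eta^n,\pi)\leq e^{-m\eta n/4}W_2(\nu,\pi)+CL\eta\sqrt{d/m}.
\]
\end{proposition}

In particular, the $O(\eta)$ bias of \cite[Corollary 2.12]{SS} needs no third derivative.

\begin{corollary}\label{cor}
Let $d\geq C$ and $e^{-c\sqrt d}\leq\delta\leq c$. Then for all $K,\kappa\geq1$,
\[
c\,\kappa/\delta\leq N_K(\mathcal F,\delta)\leq C\big(\kappa/\delta+\mathbf 1_{\{K\geq2\}}\,\kappa^2\log2\kappa\big).
\]
\end{corollary}

These bounds do not match when $K\geq2$ and $\delta\gg1/(\kappa\log2\kappa)$. We make no claim about steps that depend on the current state.

\section{Proof of Theorem \ref{gauss}}\label{s3}
\subsection{Preliminaries}
By scaling we take $m=1$ and $L=\kappa$. Let $U$ be quadratic, consider an eigendirection with eigenvalue $\lambda$, and multiply that coordinate by $\sqrt\lambda$. Put $s=\lambda\gamma$. Given the $H_i$, a step multiplies the coordinate by
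\[
A=1-s+s^2T\geq1-s
\]
and adds centred Gaussian noise of variance $1-A^2+D$. Direct computation gives
\begin{align*}
D&=s^2(1+2T)+s^4T^2&&\text{(independent noise)},\\
D&=s^2(1-2T)+2s^3\textstyle\sum_{i\neq j}H_iH_j\min\{\tau_i,\tau_j\}+s^4T^2&&\text{(shared noise)}.
\end{align*}
Write $g(s)=\E D$. Then
\begin{equation}\label{g}
g(s)\geq s^2\ \text{ (independent)},\qquad g(s)\geq s^2/K+s^4/8\ \text{ (shared, $K\geq2$)}.
\end{equation}
Each moment of $\sum_iH_i$ is bounded uniformly in $K$. So $\|D\|_2\leq Cs^2(1+s)^2$, and there is a universal $s_0\in(0,1/2)$ such that
\begin{equation}\label{short}
e^{-3s}\leq r(s)\leq e^{-s},\qquad\|A^2\|_2\leq e^{-s}\qquad(s\leq s_0).
\end{equation}
Put $\psi=\log r$. Since $\PP(T=0)\geq1/e$ and $\E T^2\leq1$,
\begin{equation}\label{psi}
2\log|1-s|-1\leq\psi(s)\leq4\log(1+s).
\end{equation}
The function $r$ is convex. This is clear for $K=1$. Otherwise $\mu\geq1/4$, and $r''(s)\geq4\mu-1+3(1-2\mu s)^2\geq0$. Thus $\psi$ first decreases and then increases, and it changes sign exactly once, at some $s_*\in[s_0,3]$.

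\begin{lemma}\label{J}
Equation \eqref{mellin} has a unique solution $\alpha\in(0,1)$, and $c\leq\alpha\leq1-c$. The function
\[
J(S):=S^\alpha\int_S^\infty\frac{\psi(s)}{s^{1+\alpha}}\dif s=-S^\alpha\int_0^S\frac{\psi(s)}{s^{1+\alpha}}\dif s
\]
satisfies $c\log(1+S)\leq J(S)\leq C\log(1+S)$ for all $S>0$.
\end{lemma}
\begin{proof}
By the sign pattern of $\psi$, the continuous function $\alpha\mapsto\int_0^\infty\psi(s)(s/s_*)^{-\alpha}\dif s/s$ is strictly decreasing. By \eqref{short} and \eqref{psi}, it tends to $+\infty$ at $0$ and to $-\infty$ at $1$, uniformly in $K$. This proves the first claim.

For $S\leq s_0$, the second formula for $J$ gives $S\leq(1-\alpha)J(S)\leq3S$. It also gives $J\geq s_0$ on $[s_0,s_*]$. The upper bound for $S\geq s_0$ and the lower bound for $S\geq s_*$ follow from the first formula and \eqref{psi}, since $\psi(s)\geq c\log(1+s)$ for $s\geq3$.
\end{proof}

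\subsection{The lower bound}
Suppose a schedule of length $n$ achieves accuracy $\delta\leq1/6$ on $\mathcal Q$. Take $U=\lambda|\cdot|^2/2$ with $\lambda\in[1,\kappa]$, and $|x|^2=2d/\lambda$. The excess $e_k=\lambda\E|Y_k^x|^2/d-1$ satisfies
\[
e_0=1,\qquad e_k=r(\lambda\gamma_k)e_{k-1}+g(\lambda\gamma_k).
\]
The distance $W_2$ dominates the difference of the $L^2$ norms, so $e_n\leq3\delta\lambda$. In particular,
\begin{equation}\label{stab}
\sum_k\psi(\lambda\gamma_k)\leq\log(3\delta\lambda),\qquad1\leq\lambda\leq\kappa .
\end{equation}

First take $\lambda=1$. Then $e_k\geq(1-\gamma_k)_+^2e_{k-1}+\gamma_k^2\geq e_{k-1}/(1+e_{k-1})$, so $1/e_k-1/e_{k-1}\leq1$. If $\gamma_k\leq1/2$ and $e_{k-1}\geq3\delta$, this increment is also at most $((1-\gamma_k)^{-2}-1)/e_{k-1}\leq2\gamma_k/\delta$. Summing until $e_k$ is first at most $3\delta$ gives
\begin{equation}\label{many}
\sum_k\min\{1,\gamma_k/\delta\}\geq1/(12\delta).
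\end{equation}
This settles the case $\kappa\delta\leq2$.

Now let $\kappa\delta>2$. By \eqref{psi}, the average of $\psi(\lambda\gamma)$ over $\lambda\in[\kappa/2,\kappa]$ is at least $2\log(1+\kappa\gamma)-C$. So \eqref{stab} and Lemma \ref{J} give $\sum_kJ(\kappa\gamma_k)\leq Cn+C\log(3\kappa\delta)$. Next, integrate \eqref{stab} against $\delta^{-\alpha}\lambda^{-1-\alpha}\dif\lambda$ over $[1/\delta,\kappa]$. This yields
\[
\sum_kJ(\gamma_k/\delta)\leq C+(\kappa\delta)^{-\alpha}\sum_kJ(\kappa\gamma_k)\leq C+Cn(\kappa\delta)^{-\alpha}.
\]
The left side is at least $c/\delta$, by Lemma \ref{J} and \eqref{many}. For small $\delta$ we obtain $n\geq c(\kappa\delta)^\alpha/\delta$.

With shared noise and $K\delta\leq1/6$, the argument for \eqref{many} applies to $Ke_k$ and $K\delta$. It gives \eqref{many} with right side $1/(12K\delta)$. The rest is unchanged.

\subsection{The upper bound}
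Let $M$ be a large universal integer. For $t\geq M$, define
\[
\gamma(t)=\begin{cases}M/t,&t\leq M/\delta,\\ \delta\,(1-\alpha+\alpha\delta t/M)^{-1/\alpha},&t\geq M/\delta.\end{cases}
\]
With $q(\gamma)=\max\{\gamma,\delta\}^{\alpha-1}$, we have along this curve
\begin{equation}\label{dens}
|\dif t/\dif\gamma|=M\gamma^{-1-\alpha}q(\gamma),\qquad\alpha t\leq M\gamma^{-\alpha}q(\gamma)\leq t .
\end{equation}
Let $n_1$ be the first integer with $n_1\geq M/\delta$ and $\kappa\gamma(n_1)\leq s_0$. Put $n_2=\lceil6n_1/(1-\alpha)\rceil$. We index the steps from $M+1$. Take $\gamma_j=\gamma(j)$ for $M<j\leq n_1$, followed by the ramp $\gamma(n_1)i/n_2$, $i=n_2,\dots,1$.

This schedule is non-increasing and has at most $C\delta^{-1}\max\{1,\kappa\delta\}^\alpha$ steps. By \eqref{dens}, $\sum_{j>n_1}\gamma(j)\leq n_1\gamma(n_1)/(1-\alpha)$. The ramp therefore lasts at least three times as long as the tail it replaces.

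\emph{Step 1: products.} Fix $\lambda\in[1,\kappa]$ and $M\leq j\leq n_1$. Put $s(t)=\lambda\gamma(t)$, and let $\Pi_j=\prod_{i>j}r(\lambda\gamma_i)$. By \eqref{short} and the length of the ramp, $\log\Pi_j\leq\sum_{i=j+1}^\infty\psi(s(i))$. The function $\psi(s(t))$ first decreases and then increases. Hence, for some integer $l\geq j$,
\[
\log\Pi_j\leq\int_j^\infty\psi(s(t))\dif t-\int_l^{l+1}\psi(s(t))\dif t .
\]
By \eqref{dens}, $|s'(t)|\geq s(t)/t$, so $ts(t)$ is non-increasing. Wherever $t\geq j$ and $|1-s(t)|\leq1/2$, it follows that $|s'(t)|\geq1/(4js(j))$. By \eqref{psi}, the second term is therefore at most $C+2\log(1+js(j))$.

In the first term, change variables by \eqref{dens} and integrate by parts. It equals
\[
-M\gamma(j)^{-\alpha}q(\gamma(j))J(s(j))+M\int_0^{\gamma(j)}b^{-\alpha}J(\lambda b)q'(b)\dif b .
\]
By Lemma \ref{J} and $\gamma(j)\leq1\leq\lambda$, this is at most $-c_0j\log(1+s(j))-c_0M\log_+(\gamma(j)/\delta)$, where $c_0>0$ does not depend on $M$. Fix $M\geq\max\{2,8/c_0\}$. Since $\min\{1,\delta/\gamma(j)\}\leq\delta j$, we obtain
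\begin{equation}\label{Pi}
\Pi_j\leq C\delta^2j^4(1+s(j))^{2-c_0j}.
\end{equation}

\emph{Step 2: the error.} Given all the $H_i$, the output is Gaussian with independent coordinates. The conditional variance $S$ of our rescaled coordinate satisfies
\[
S-1=-\prod_iA_i^2+\sum_jD_j\prod_{i>j}A_i^2=:a+b,
\]
where $b$ collects the terms with $\lambda\gamma_j\leq s_0$. By \eqref{Pi},
\[
\E|a|\leq C\delta^2+C\delta^2\sum_{j>M}j^4(1+s_0)^{6-c_0j}\leq C\delta^2 .
\]

Let $t_j=\sum_{i\geq j}\gamma_i$ be the remaining time. On the ramp, $t_j\geq\gamma_j^2/(2\delta^2)$. Before the ramp, $t_j\geq M\int_0^{\gamma_j}z^{-\alpha}q(z)\dif z$. This is at least $(\gamma_j/\delta)^2$ if $\gamma_j\leq\delta$, and at least $M(1+\log(\gamma_j/\delta))$ otherwise. In all cases $\gamma_j\leq2\delta\sqrt{t_j}\,e^{t_j/2}$. As the steps are non-increasing, \eqref{short} gives
\[
\|b\|_2\leq C\lambda^2\sum_j\gamma_j^2e^{-\lambda t_j}\leq C\delta\lambda^{3/2}\sum_j\gamma_je^{-\lambda t_j/4}\leq C\delta\sqrt\lambda .
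\]
Now $(\sqrt S-1)^2\leq\min\{|a+b|,(a+b)^2\}\leq2|a|+4b^2$. Couple conditionally on the $H_i$ and sum over the eigenvalues $\lambda_l$:
\[
W_2^2(\mathcal L(Y_n^x),\pi)\leq\sum_{l=1}^d\Big(x_l^2\,\Pi_M(\lambda_l)+\lambda_l^{-1}\E(\sqrt{S_l}-1)^2\Big)\leq C\delta^2d .
\]
Dividing $\delta$ by a constant completes the proof, for either kind of noise.\qed

\section{A lower bound for every schedule}\label{s4}
\subsection{The target}
By scaling we take $m=1/2$ and $L=2\lambda$, where $\lambda=\kappa/4$. We may assume $d=2p$, because adding an independent Gaussian coordinate cannot reduce $W_2$. Write
\[
x=\big(\sqrt p\,w,\ \sqrt{p/\lambda}\,y\big),\qquad w,y\in\R^p,\qquad u=|w|^2,\quad v=|y|^2 .
\]
Let $R$ be a large universal constant, chosen in the proof of Lemma \ref{fast}(i). Fix smooth functions $\phi,\beta,\Phi$ on $[0,\infty)$ as follows.
\begin{itemize}
\item $\phi(1)=0$ and $0\leq u\phi'(u)\leq1$. Moreover $u\phi'(u)=1$ on $[\frac14,4]$, and $\phi'=0$ outside $[\frac18,8]$.
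\item $\beta(v)=v$ on $[0,R]$, $\ 0\leq\beta'\leq1$, and $\beta$ is constant on $[2R,\infty)$.
\item $\Phi(t^2)=2\int_0^t\omega$, where $\omega(t)=t$ on $[0,3\sqrt R]$, $\ 0\leq\omega'\leq1$, and $\omega$ is constant on $[4\sqrt R,\infty)$.
\end{itemize}
For small $\e>0$, define $U(x)=\frac p2V(u,v)$ with
\begin{equation}\label{V}
V(u,v)=u+\frac v\lambda+\Phi(v)+\big(e^{-\e\phi(u)}-1\big)\beta(v)+\e\phi(u).
\end{equation}
The lemmas below hold once $\e$, $1/\lambda$ and $1/p$ are under a universal threshold. Their constants do not depend on these three parameters.

In \eqref{step}, the variable $w$ makes a step of size $\gamma$ with gradient $V_uw$. The variable $y$ makes a step of size $s=\lambda\gamma$ with gradient $V_vy$. The noises have covariance $I/p$. We call them $\zeta,\zeta_i$ for $w$ and $\tilde\zeta,\tilde\zeta_i$ for $y$. Primes denote updated values and hats denote midpoints. We have $0<V_v\leq1+1/\lambda+C\e\leq2$ and
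\[
uV_u=u-\e P,\qquad P(u,v):=u\phi'(u)\big(e^{-\e\phi(u)}\beta(v)-1\big)\in[-1,C].
\]
Under $\pi$, the pair $(u,v)$ is close to $(1,1)$, where $P\approx v-1$. Discretization inflates the fast variable $v$, and $P$ turns this into an outward push on the slow variable $u$. Short final steps can repair $v$, but $u$ retains the error.

To measure this effect, fix a smooth non-decreasing $\vartheta:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $e^{-1/t}$ for small $t>0$, and equals $1$ on $[\frac14,\infty)$. Since $\vartheta'(t)\leq C\vartheta(t)/t^2$, separating the cases $t\geq C/\sqrt p$ and $t<C/\sqrt p$ gives
\begin{equation}\label{cut}
\vartheta'/p\leq\vartheta/48+e^{-c\sqrt p}.
\end{equation}
Put
\begin{gather*}
h(u)=R\int_1^u\big(\vartheta(t-2)-\vartheta(\tfrac12-t)\big)\dif t,\qquad\chi(v)=\int_0^v\big(1-\vartheta(t-\tfrac54)\big)\dif t,\\
\chi_1(v)=\mathbf 1_{\{K=1\}}R^{1/4}\big(\sqrt v-2\sqrt R\big)_+ .
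\end{gather*}
The function $h$ is convex and vanishes on $[\frac12,2]$. The function $\chi$ is concave, equals $v$ on $[0,\frac54]$, and is constant on $[\frac32,\infty)$. Our test function is
\[
F=f(u)+\frac\e\lambda\big(\chi(v)+\chi_1(v)\big),\qquad f(u)=u-1-\e h(u).
\]

\subsection{Auxiliary results}
\begin{lemma}\label{target}
$U\in\mathcal F$, $\ \|\nabla^3U\|\leq CL^{3/2}d^{-1/2}$ and $|\pi(F)|\leq Ce^{-cp}$.
\end{lemma}

For $K=1$ the two kinds of noise coincide, and we count this case as independent. Set $\bar\gamma=2/3$ for independent noise and $\bar\gamma=2$ for shared noise. The next two lemmas concern one step of size $\gamma\leq\bar\gamma$ from an arbitrary fixed state. Write $\bar P=\av\E P(u,\hat v_i)$.

\begin{lemma}\label{slow}
For either kind of noise,
\[
\E f(u')\geq r(\gamma)f(u)+g(\gamma)+\e\gamma\big(2\bar P+\tfrac12|h'(u)|\big)-C\e\gamma^2(1+u)-C\gamma e^{-c\sqrt p}.
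\]
\end{lemma}

Call a state \emph{cold} if $K=1$ and $v<1-1/(64R)$. Define
\begin{gather*}
\G=2s\bar P+\E\chi(v')-(1-2\gamma)\chi(v),\qquad\G_1=\E\chi_1(v')-r(\gamma)\chi_1(v),\\
\T=\G+\G_1+\tfrac s2|h'(u)|,\qquad\mathcal K=[\tfrac14,4]\times[0,4R]\times[0,4R].
\end{gather*}

\begin{lemma}\label{fast}
(i) For either kind of noise, $\T\geq-Cs$. If the state is not cold and $(u,v,s)\notin\mathcal K$, then $\T\geq s$.

(ii) For independent noise, if the state is not cold and $(u,v,s)\in\mathcal K$, then $\T\geq cs^2-Cse^{-c\sqrt p}$.
\end{lemma}

\begin{lemma}\label{cold}
Start with $v=1$. For every schedule and every $k$, the probability that $Y_k^x$ is cold is at most $e^{-cp}$.
\end{lemma}

\subsection{Proof of Theorem \ref{main}}
Start at a point with $u=2$ and $v=1$, so that $|x|^2\leq3p\leq d/m$. Put $F_k=\E F(Y_k^x)$. Then $F_0\geq1$. Since $h\leq R(1+u)$,
\begin{equation}\label{Fu}
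F\geq(1-\e R)u-1-\e R .
\end{equation}
Suppose that $F_k\geq0$, and let $\gamma=\gamma_{k+1}$.

\emph{Steps with $\gamma>\bar\gamma$.} Independent noise gives $\E u'\geq2\gamma$. With shared noise, the step is an Euler step with probability at least $1/e$, so $\E u'\geq2\gamma/e$. In both cases $\E u'\geq4/3$, and \eqref{Fu} yields
\begin{equation}\label{long}
F_{k+1}\geq1/4 .
\end{equation}

\emph{Steps with $\gamma\leq\bar\gamma$.} Lemma \ref{slow}, \eqref{Fu} and $r(\gamma)=1-2\gamma+O(\gamma^2)$ give
\[
F_{k+1}\geq\big(r(\gamma)-C\e\gamma^2\big)F_k+g(\gamma)-C\e\gamma^2+\frac\e\lambda\E\T-C\gamma e^{-c\sqrt p}.
\]
We have $r(\gamma)\geq(1-\gamma)_+^2$, and $r(\gamma)\geq\gamma^4/16$ if $K\geq2$. So for small $\e$ the coefficient of $F_k$ is at least $(1-3\gamma)_+$. By \eqref{g}, for small $\e$ the quantity $g(\gamma)-C\e\gamma^2$ is non-negative for independent noise and at least $-\e\gamma/4$ for shared noise. We now fix such a universal $\e$.

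For independent noise, Lemmas \ref{fast} and \ref{cold} give, with a universal $c_1\in(0,1)$,
\[
F_{k+1}\geq(1-3\gamma)_+F_k+c_1\gamma\min\{1,\lambda\gamma\}-C\gamma e^{-c\sqrt p}.
\]
Let $a=\min\{1,\lambda/(12n)\}$ and $b=c_1a/6$. Then $\gamma\min\{1,\lambda\gamma\}\geq a\gamma-a^2/\lambda$. The restrictions on $n$ and $d$ ensure that $Ce^{-c\sqrt p}\leq c_1a/2$. Therefore
\begin{equation}\label{rec}
F_{k+1}\geq(1-3\gamma)_+F_k+3b\gamma-\frac b{2n}.
\end{equation}
For shared noise, Lemma \ref{fast}(i) gives $\T\geq s-C$. Hence $F_{k+1}\geq(1-3\gamma)_+F_k+\e\gamma/2-C\e/\lambda$ for large $p$. When $n\leq c\kappa$, this implies \eqref{rec} with $b=\e/6$.

By \eqref{long}, \eqref{rec} and induction, $F_k\geq b(1-\frac k{2n})$ for all $k\leq n$. With Lemma \ref{target}, we get
\[
F_n-\pi(F)\geq b/4\geq c\min\{1,\kappa/n\}.
\]
This inequality is linear in the law of $Y_n^x$, so it survives averaging over an independent random schedule. Finally, $|\nabla F|\leq C(1+|w|)/\sqrt p$ and $\pi(u)\leq C$. Writing $W=W_2(\mathcal L(Y_n^x),\pi)/\sqrt p$, the Cauchy--Schwarz inequality gives $F_n-\pi(F)\leq CW(1+W)$. The theorem follows.\qed

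\section{Upper bounds in 2-Wasserstein distance}\label{s5}
\begin{proof}[Proof of Proposition \ref{upper}]
We adapt the corrector argument of \cite{PW}. Let $X$ be the stationary diffusion and $(P_t)$ its semigroup. Couple $Y_0\sim\nu$ optimally with $X_0$, and write
\[
Y_{k+1}=\Lambda_k(Y_k)+\sqrt2(B_{(k+1)\eta}-B_{k\eta}).
\]
The random maps $\Lambda_k$ contain the midpoint variables and are independent of $B$. Let $\E_k$ denote conditioning on the past at time $k\eta$, and put $Z_k=Y_k-X_{k\eta}$. Then $Z_{k+1}=\Lambda_k(Y_k)-\Lambda_k(X_{k\eta})+E_k$, where
\[
E_k=\Lambda_k(X_{k\eta})-X_{k\eta}+\int_0^\eta\nabla U(X_{k\eta+t})\dif t .
\]
Express each difference of gradients through an averaged Hessian. This gives
\[
\E_k[\Lambda_k(Y_k)-\Lambda_k(X_{k\eta})]=(I-\eta S_k)Z_k+O(\eta^2L^2|Z_k|)
\]
with $S_k$ symmetric and $mI\preceq S_k\preceq LI$. The conditional variance of this difference is at most $C\eta^2L^2|Z_k|^2$.

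Since $\pi(|\nabla U|^2)\leq Ld$, the diffusion and the midpoints started at $X_{k\eta}$ move by at most $C\sqrt{d\eta}$ in $L^2$ during a step. So $\|E_k\|_2\leq CL\sqrt d\,\eta^{3/2}$. For the same reason, each midpoint can be coupled with $X_{(k+\tau_i)\eta}$, given $X_{k\eta}$, to within $CL\sqrt d\,\eta^{3/2}$. Hence
\[
\E_kE_k=\Big(\int_0^\eta P_t\,\dif t-\eta\av P_{\tau_i\eta}\Big)\nabla U(X_{k\eta})+R_k,\qquad\|R_k\|_2\leq CL^2\sqrt d\,\eta^{5/2}.
\]
For $a\geq0$ we have $|\int_0^\eta e^{-at}\dif t-\eta\av e^{-a\tau_i\eta}|\leq\eta(1-e^{-a\eta})$. By the spectral theorem in $L^2(\pi)$, the first term equals $(I-P_\eta)\varphi(X_{k\eta})$, where $\varphi$ is obtained from $\nabla U$ by a spectral multiplier bounded by $\eta$. Consequently $\|\varphi(X_0)\|_2\leq\eta\sqrt{Ld}$, and
\[
\|\varphi(X_\eta)-\varphi(X_0)\|_2^2=2\langle\varphi,(I-P_\eta)\varphi\rangle_\pi\leq\eta^2\|\nabla U(X_\eta)-\nabla U(X_0)\|_2^2\leq CL^2d\eta^3 .
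\]
Put $\tilde Z_k=Z_k+\varphi(X_{k\eta})$. Then
\[
\E_k\tilde Z_{k+1}=(I-\eta S_k)\tilde Z_k+\eta S_k\varphi(X_{k\eta})+R_k+O(\eta^2L^2|Z_k|).
\]
Convexity in an eigenbasis of $S_k$ gives $|(I-\eta S_k)z+\eta S_kz'|^2\leq(1-m\eta)|z|^2+L\eta|z'|^2$. Apply Young's inequality with weight $m\eta/4$ and add the conditional variance:
\[
\|\tilde Z_{k+1}\|_2^2\leq\Big(1-\frac{3m\eta}4\Big)\|\tilde Z_k\|_2^2+C\Big(1+\frac{\eta L^2}m\Big)\big(\eta^2L^2\|Z_k\|_2^2+L^2d\eta^3\big).
\]
For $\eta\leq cm/L^2$, the right side is at most $(1-m\eta/2)\|\tilde Z_k\|_2^2+CL^2d\eta^3$. Iterating and removing the corrector at both ends proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The lower bound follows from Theorem \ref{main} for large $\kappa$, and from Theorem \ref{gauss} for bounded $\kappa$.

For the upper bound, let $\eta_0=cm/L^2$ if $K\geq2$. If $K=1$ and $\eta\leq1/L$, then $Q_\eta$ contracts $W_2$ by the factor $1-m\eta$, and its invariant law is within $6L\eta\sqrt{d/m}$ of $\pi$ \cite[Theorem 1]{PW}. So the inequality of Proposition \ref{upper} then holds up to $\eta_0=1/L$.

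Initially the error is at most $3\sqrt{d/m}$. Take $\lceil\frac4{m\eta_0}\log\frac3{L\eta_0}\rceil$ steps of size $\eta_0$. Then, for $j=1,2,\dots$, take $\lceil8/(m\eta_j)\rceil$ steps of size $\eta_j=2^{-j}\eta_0$. By induction, the error after stage $j$ is at most $2CL\eta_j\sqrt{d/m}$. Stop as soon as $2CL\eta_j\leq\delta$. The stages $j\geq1$ cost $O(\kappa/\delta)$ steps in total. The initial stage costs $O(\kappa)$ steps if $K=1$, and $O(\kappa^2\log2\kappa)$ otherwise.
\end{proof}

\appendix
\section{Proofs of the auxiliary results in Section \ref{s4}}
Write the last two terms of \eqref{V} as $\e\Psi(u,v)$. As a function of $(w,y)$, $\Psi$ and each of its derivatives are bounded uniformly in $p$ and $\e\leq1$.

\begin{proof}[Proof of Lemma \ref{target}]
For $\e=0$, the Hessian of $V/2$ in $(w,y)$ is block diagonal. Its $w$ block is $I$. Its $y$ block lies between $\lambda^{-1}I$ and $(1+\lambda^{-1})I$, and equals the latter when $v\leq9R$. The $y$-derivatives of $\Psi$ vanish for $v\geq2R$. So adding $\e\Psi$ changes this quadratic form by a factor $1+O(\e)$. In the variable $x$ we obtain $\frac12I\preceq\nabla^2U\preceq2\lambda I$ and $\|\nabla^3U\|\leq Cp(\lambda/p)^{3/2}$. Also $\nabla U(0)=0$.

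Let $\Omega=[\frac34,\frac54]^2$. Under $\pi$, the pair $(u,v)$ has density proportional to $(uv)^{p/2-1}e^{-pV/2}$. The function $I_0=u+\Phi(v)-\log(uv)$ has minimum $2$ at $(1,1)$ and exceeds $2+c$ outside $\Omega$. Moreover, $V-\log(uv)$ is at least $I_0-C\e$ everywhere, and at most $I_0+C\e+2/\lambda$ on $\Omega$. Bound the normalizing constant from below using a small fixed neighbourhood of $(1,1)$. Since $(1+u+v)e^{-u-\Phi(v)}$ is integrable, we get
\[
\pi\big((1+u+v)\mathbf 1_{\Omega^c}\big)\leq Ce^{-cp}.
\]
Integration by parts gives $\pi(uV_u)=\pi(vV_v)=1$. On $\Omega$ we have the exact identity
\[
(uV_u-1)+\e(vV_v-1)=u-1+\e v/\lambda=F .
\]
The first and last expressions are $O(1+u+v)$ everywhere, so $|\pi(F)|\leq Ce^{-cp}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{slow}]
Let $b(w,v)=\Psi_u(|w|^2,v)w$ and $b_0=b(w,v)$. The field $b$ and its $w$-derivatives are bounded, and $\langle w,b\rangle=-P$. Let $w'_0$ be the update of $w$ for $\e=0$, with the same randomness. Then $w'=w'_0-\e\Xi$, where
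\[
\Xi=\gamma\Big(b_0+\sum_iH_i\big(b(\hat w_i,\hat v_i)-b_0\big)\Big)-\gamma^2Tb_0 .
\]
Define $\Xi^\circ$ by replacing $\hat w_i$ with $w$ and dropping the last term. It is independent of the noises of $w$. It satisfies $\|\Xi^\circ\|_2\leq C\gamma$ and $\langle w,\E\Xi^\circ\rangle=-\gamma\bar P$.

Call a random vector $Z$ \emph{negligible} if $\|Z\|_2\leq C\gamma^{3/2}(1+|w|)$ and $|\E Z|\leq C\gamma^2(1+|w|)$. By \eqref{step}, $w'_0-(1-\gamma)w-\sqrt{2\gamma}\zeta$ is negligible. So is $\Xi-\Xi^\circ$. Indeed, its norm is controlled by the Lipschitz bound on $b$. For its mean, use that bound for the drift part of $\hat w_i-w$, and expand to second order in $\zeta_i$, which is centred and independent of $\hat v_i$.

Section \ref{s3} gives $\E|w'_0|^2=1+r(\gamma)(u-1)+g(\gamma)$. Expanding the square,
\begin{equation}\label{Eu}
\E u'-1\geq r(\gamma)(u-1)+g(\gamma)+2\e\gamma\bar P-C\e\gamma^2(1+u).
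\end{equation}
Next, $w'=w+\sqrt{2\gamma}\zeta-(\gamma w+\e\Xi^\circ)$ up to a negligible term, and the bracket is independent of $\zeta$. The function $w\mapsto h(|w|^2)$ has bounded derivatives of orders two to four. Taylor's formula therefore gives
\[
\E h(u')-r(\gamma)h(u)=\gamma\Big(2h+2(1-u)h'+\frac{4u}ph''+2\e\bar Ph'\Big)+O(\gamma^2(1+u)).
\]
As $h$ is convex and vanishes on $[\frac12,2]$, we have $2h+2(1-u)h'\leq-|h'|$. By \eqref{cut}, $4uh''/p\leq|h'|/4+Ce^{-c\sqrt p}$. Finally $2\e|\bar P|\leq1/4$. Combining these bounds with \eqref{Eu} proves the lemma.
\end{proof}

We shall use two counting facts.
\begin{itemize}
\item[(C1)] For any $a\geq0$, at least a third of the indices satisfy $|1-a\tau_i|\geq1/2$. Indeed, if $j$ indices have $a\tau_i\leq1/2$, then at most $2j$ have $1/2<a\tau_i<3/2$.
\item[(C2)] If $K\geq2$, at least a third of the indices satisfy $\tau_i\geq1/2$.
\end{itemize}

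\begin{proof}[Proof of Lemma \ref{fast}(i)]
We first show that $\E\chi(v')-\chi(v)\geq-C_0s$, with $C_0$ independent of $R$. This is clear for $s\geq1$. For $s\leq1$, the bound $0<V_v\leq2$ gives
\[
\|y'-y-\sqrt{2s}\tilde\zeta\|_2\leq Cs(1+|y|).
\]
If $|y|\leq3$, apply Taylor's formula to $y\mapsto\chi(|y|^2)$. If $|y|>3$, then $\chi$ can decrease only when $|y'-y|\geq|y|/2$, which has probability at most $Cs$. It follows that
\begin{equation}\label{crude}
\G\geq(2\bar P-C_0)s\geq-(C_0+2)s .
\end{equation}

Next we bound $\G_1$, which vanishes unless $K=1$. By Jensen's inequality, $\E\chi_1(v')\geq\chi_1(|y-sV_vy|^2)$. If $v>4R$, then $|y-sV_vy|\geq(1-\gamma)|y|-4s\sqrt R$ and $r(\gamma)\leq1-\gamma$. Hence $\G_1\geq-6R^{3/4}s$. If $v\leq4R$, then $\G_1\geq0$. This proves $\T\geq-Cs$.

Now suppose the state is not cold and $(u,v,s)\notin\mathcal K$. There are three cases.

\emph{Case 1: $u\notin[\frac14,4]$.} Here $|h'(u)|=R$, so $\T\geq(R/2-C_0-2-6R^{3/4})s$.

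\emph{Case 2: $u\in[\frac14,4]$, and either $v>4R$, or $s>4R$ and $K\geq2$.} The direction and length of $\tilde\zeta_i$ are independent. So with probability at least $1/4$,
\[
\hat v_i\geq(1-s\tau_iV_v)^2v+s\tau_i .
\]
By (C1) or (C2), $\av\PP(\hat v_i\geq R)\geq1/12$. Thus $\bar P\geq R/24-1$, and $\T\geq(R/12-C_0-2-6R^{3/4})s$.

\emph{Case 3: $K=1$, $v\leq4R$ and $s>4R$.} As the state is not cold, $V_v|y|\geq3/4$. Thus $\G_1\geq R^{1/4}(3s/4-4\sqrt R)\geq R^{1/4}s/2$, and $\T\geq(R^{1/4}/2-C_0-2)s$.

We fix $R\geq37$ so large that all three bounds are at least $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fast}(ii)]
On $\mathcal K$ we have $\T\geq\G$. We compare $\G$ with
\[
\G_\infty(s)=2s\big(\av\beta(v_i)-1\big)+\E\chi(A^2v+2s+2s^3T)-\chi(v),
\]
where $v_i=(1-s\tau_i)^2v+2s\tau_i$.

\emph{Step 1: $\G-\G_\infty\to0$ as $(\e,\lambda^{-1},p^{-1})\to0$, uniformly on $\mathcal K$ and in $K$.} The noises $\tilde\zeta,\tilde\zeta_i$ have squared lengths $1+O(p^{-1/2})$ in $L^2$. Their inner products with each other and with $y$ are $O(p^{-1/2})$ in $L^2$. Hence $\hat v_i-v_i\to0$ in probability. The number of selected midpoints has mean one.

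For $s\leq1$, with probability tending to one all selected midpoints have $\hat v_i<9R$, where $V_v=1+o(1)$. So $v'-(A^2v+2s+2s^3T)\to0$ in probability. For $s\geq1$, the noise $\tilde\zeta$ is independent of the rest of the update, which gives $\PP(v'\geq3/2)\to1$. As $\beta$ and $\chi$ are bounded and Lipschitz, the claim follows.

\emph{Step 2: $\G_\infty(s)\geq\min\{s,1\}^2/24$.} Since $A\geq1-s$, we may replace $A^2v+2s+2s^3T$ by the smaller number $v_*=(1-s)_+^2v+2s$. The resulting lower bound is non-decreasing in $v\geq3/2$. So we may assume $a:=v-1\leq1/2$. Note that
\begin{equation}\label{vi}
v_i=1+(1-s\tau_i)^2a+s^2\tau_i^2,\qquad\av v_i-1\geq(1-2\mu s)a .
\end{equation}

Suppose first that $v_*\leq\max\{v,5/4\}$. Then $s<1$, $\beta(v_i)=v_i$, and
\[
\chi(v_*)-\chi(v)\geq v_*-v=(s^2-2s)a+s^2 .
\]
By \eqref{vi}, $\G_\infty\geq s^2(1+(1-4\mu)a)\geq s^2/2$. Here we used $\frac14\leq\mu\leq\frac12$ for $K\geq2$, and $a\geq-1/(64R)$ for $K=1$.

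Otherwise $\chi(v_*)-\chi(v)\geq(\frac14-a)_+$, and we distinguish four cases.
\begin{itemize}
\item If $a\geq0$, then \eqref{vi} and (C1) give $\G_\infty\geq sa/6+(\frac14-a)_+\geq\min\{s,1\}/24$.
\item If $a<0$ and $K=1$, then $\G_\infty\geq2sa+\frac14\geq\frac18$.
\item If $a<0$, $K\geq2$ and $s\leq6$, then all $v_i\leq R$. So $\G_\infty\geq\frac14+|a|(1-2s+4\mu s^2)\geq\frac14$.
\item If $a<0$, $K\geq2$ and $s>6$, then (C2) gives $\av\beta(v_i)\geq2$. So $\G_\infty\geq2s$.
\end{itemize}

\emph{Step 3: short steps.} Regard the update as a function of $z=\sqrt s$, extended to $z\in[-1,1]$. The map $(w,y)\mapsto V_vy$ has bounded derivatives of orders one to six. So the first six $z$-derivatives of $\chi(v')$ are bounded by
\[
C\Big(1+|\tilde\zeta|+\sum_iH_i(1+|\zeta_i|+|\tilde\zeta_i|)^6\Big)^6 .
\]
Those of $P(u,\hat v_i)$ are bounded by $C(1+|\tilde\zeta_i|)^6$. Both bounds have expectation at most $C$. By symmetry of the noises, $\G$ is even in $z$. Thus, uniformly for $s\leq1$,
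\[
\G=a_1s+a_2s^2+O(s^3),\qquad\G_\infty=b_1s+b_2s^2+O(s^3).
\]
Write $\vartheta=\vartheta(v-\frac54)$. The first coefficients are $b_1=2(\beta(v)-1)\vartheta\geq\vartheta/2$ and
\begin{align*}
a_1&=2P+2(1-vV_v)\chi'+\frac{4v}p\chi''+\frac2\lambda\chi\\
&=2\big(u^{-\e}\beta(v)-1\big)\vartheta+\frac2\lambda(\chi-v\chi')-\frac{4v}p\vartheta' .
\end{align*}
In the last line, the first term is at least $3b_1/4$ for small $\e$, and the second is non-negative. By \eqref{cut}, it follows that $a_1\geq b_1/2-Ce^{-c\sqrt p}$.

Let $\rho=\sup_{\mathcal K}|\G-\G_\infty|$. Evaluating $\G-\G_\infty$ at $\rho^{1/3}$ and $2\rho^{1/3}$, and eliminating the linear term, gives $|a_2-b_2|\leq C\rho^{1/3}$. Therefore, for $s\leq1/2$,
\[
\G(s)\geq\tfrac14\G_\infty(2s)-C(\rho^{1/3}+s)s^2-Cse^{-c\sqrt p}.
\]
By Steps 1 and 2, this proves the assertion for $s$ below a small universal $s_1$. For $s_1\leq s\leq4R$, it follows directly from $\G\geq\G_\infty-\rho$.
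\end{proof}

\begin{proof}[Proof of Lemma \ref{cold}]
Only $K=1$ matters. Let $a=1/(1024R)$ and $b=(1+4a)^{-2}\geq1-1/(128R)$. We may assume $V_v\leq1+a$. A Gaussian integral gives, for every step size,
\[
\E e^{-apv'}\leq(1+4as)^{-p/2}e^{-\rho apv},\qquad\rho=\frac{(1-(1+a)s)_+^2}{1+4as}\in[0,1].
\]
We have $1-\rho\leq2(1+4a)\min\{s,1\}$. Hence
\[
\tfrac12\log(1+4as)\geq\frac{2a\min\{s,1\}}{1+4a}\geq ab(1-\rho).
\]
By Jensen's inequality, the bound $\E e^{-apv}\leq e^{-abp}$ is therefore preserved by every step. It holds initially. Markov's inequality now bounds the probability of a cold state by $e^{-ap/(128R)}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AP1} J. M. Altschuler and P. A. Parrilo, Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule, \emph{J. ACM} 72 (2025).
\bibitem{AP2} J. M. Altschuler and P. A. Parrilo, Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule, arXiv:2412.05790.
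\bibitem{BR} N. Bou-Rabee, Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics, arXiv:2608.25279.
\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang, Sharp dimensional analysis of midpoint methods for Langevin sampling, arXiv:2610.06308.
\bibitem{DK} A. S. Dalalyan and A. Karagulyan, User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient, \emph{Stochastic Process. Appl.} 129 (2019), 5278--5311.
\bibitem{DM} A. Durmus and \'E. Moulines, High-dimensional Bayesian inference via the unadjusted Langevin algorithm, \emph{Bernoulli} 25 (2019), 2854--2882.
\bibitem{KN} S. Kandasamy and D. Nagaraj, The Poisson midpoint method for Langevin dynamics: provably efficient discretization for diffusion models, arXiv:2405.17068.
\bibitem{LZT} R. Li, H. Zha and M. Tao, Sqrt(d) dimension dependence of Langevin Monte Carlo, \emph{ICLR} (2022).
\bibitem{Ne} R. M. Neal, Slice sampling, \emph{Ann. Statist.} 31 (2003), 705--767.
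\bibitem{PW} F. Pedrotti and P. A. Whalley, Wasserstein mixing time of the unadjusted Langevin algorithm, arXiv:2608.02430.
\bibitem{PVZ} M. Pereyra, L. Vargas Mieles and K. C. Zygalakis, Accelerating proximal Markov chain Monte Carlo by using an explicit stabilized method, \emph{SIAM J. Imaging Sci.} 13 (2020), 905--935.
\bibitem{SL} R. Shen and Y. T. Lee, The randomized midpoint method for log-concave sampling, \emph{NeurIPS} (2019).
\bibitem{SS} T. Shen and Z. Su, Non-asymptotic analysis of Poisson randomized midpoint Langevin Monte Carlo, arXiv preprint, November 2025.
\bibitem{SN} R. Srinivasan and D. Nagaraj, Poisson midpoint method for log concave sampling: beyond the strong error lower bounds, arXiv:2506.07614.
\bibitem{Yo} D. Young, On Richardson's method for solving linear systems with positive definite matrices, \emph{J. Math. and Phys.} 32 (1953), 243--255.
\end{thebibliography}
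\end{document}
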